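# Representing Sequential Voting by Maximum Likelihood Estimators with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Conitzer and Lang showed that no unanimous sequential voting rule is the maximum likelihood estimator (MLE) of a very weakly decomposable noise model, unless the number of voters is bounded. We determine how much the model must be enlarged to escape this impossibility. We drop decomposability, and let the votes depend on a hidden variable with $h$ values as well as on the correct winner. Votes are CP-nets that share an order on $p\ge2$ issues, and all such votes have positive probability.

We first consider estimating the hidden variable jointly with the winner. Every unanimous sequential rule then needs $h\ge 2^{2^p-p-1}$. For sequential majority on binary issues this bound is exact: the model needs as many states as there are CP-nets with the given order.

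Next, we consider summing the hidden variable out. For sequential majority, exactly $p$ values are then necessary and sufficient. If the winner must be identifiable, the minimum returns to $2^{2^p-p-1}$.

Finally, we study joint estimators that agree with sequential majority for up to $n$ voters. Without a hidden variable, the log-likelihoods need a dynamic range of $\Theta(n)^{p-1}$. For $1\le r\le p$, the least number $K$ of states that allows range $O(n^{r-1})$ satisfies $\log\log K=p/r\pm O(\log p)$.

## 1 Introduction

One way to justify a voting rule is to show that it is the right way to process evidence. Some alternative is taken to be correct, the votes are taken to be imperfect observations, and the rule should return the alternative that explains the votes best. Conitzer and Sandholm [6] asked which common rules are maximum likelihood estimators in this sense. They observed that every rule is one if the votes may be arbitrarily correlated, and they therefore assumed conditional independence. Later work tied the resulting estimators to scoring rules [5, 12].

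The truth behind the votes may contain more than the winner. In Condorcet's model it is a ranking, and Young [15] pointed out that the top of the most likely ranking need not be the most likely top. Elkind and Shah [7], Azari Soufiani, Parkes and Xia [1], and Xia [13] also study decisions drawn from larger parameter spaces. A hidden common cause is likewise a standard way to model correlated voters [8].

When a decision consists of several issues, voters can describe their preferences by CP-nets [3]. If these share an order on the issues, the issues can be settled one after another [9]. Xia, Conitzer and Lang [14] proved three results that bear on this procedure. A unanimous sequential rule is not the MLE of any very weakly decomposable model (their Theorem 6). If the local rules are MLEs and the number of voters is bounded, some MLE selects only sequential winners (Theorem 7). If the truth is an entire CP-net, applying local MLEs to every table entry is again an MLE (Theorem 8). On $p$ binary issues there are $2^p$ alternatives but $2^{2^p-1}$ CP-nets with a given order, so a wide gap separates the first result from the third.

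In this paper, we close this gap for sequential majority. We count the values of a hidden variable on which all votes may depend, assuming only that every legal vote has positive probability. If the variable is estimated together with the winner, nothing smaller than a whole CP-net suffices. The lower bound holds for every unanimous sequential rule and needs no decomposability.

We then sum the hidden variable out. For sequential majority the minimum number of values falls to exactly $p$. Any saving over the whole CP-net, however, requires different winners to share a vote distribution.

Finally, we bound the number of voters. The construction in [14] gives rapidly decreasing weights to later issues. We show that for sequential majority this is unavoidable, and that with joint estimation even a very large hidden variable removes only part of the decay.

We know of no earlier bounds on these quantities, but some of our techniques have familiar relatives. Counting the pieces of convex piecewise linear functions is studied for other purposes in [4]. The proof of Theorem 5 amplifies weights level by level, as do lower bounds on threshold weights [2]. Proposition 1 uses the usual trade between rounds and communication in pointer chasing [11], and Theorem 6 is proved in the spirit of round elimination [10].

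## 2 Technical background

### 2.1 Voting in multi-issue domains

There are $p\ge2$ issues with finite domains $D_1,\dots,D_p$, each of size at least two. The alternatives form the set $\mathcal X=D_1\times\dots\times D_p$. For $d\in\mathcal X$, we write $d_{<i}=(d_1,\dots,d_{i-1})$. The symbol $\log$ denotes the base-2 logarithm.

A *vote* is a CP-net that is *legal* for the order $1,\dots,p$: it assigns a ranking of $D_i$ to each prefix of length $i-1$. A *profile* is a nonempty list of votes, and we write unions of profiles additively.

Let $c_1,\dots,c_p$ be local voting correspondences with nonempty values. Their *sequential composition* selects $d$ if, for each $i$, the value $d_i$ wins under $c_i$ on the rankings given at $d_{<i}$. It is *unanimous* if it selects $d$ alone whenever $d$ is the top alternative of every vote.

### 2.2 Sequential majority

Except where stated otherwise, $D_i=\{-1,+1\}$. The prefixes of length less than $p$ are the *nodes* of a binary tree whose leaves are the alternatives. Let $T$ be the set of nodes, so $|T|=2^p-1$. For a node or leaf $u$, let $T_u$ be the set of nodes that have $u$ as a prefix. Thus $T_u$ is empty if $u$ is a leaf. The *ancestors* of $u$ are its proper prefixes.

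A vote is now a vector $V\in\{-1,+1\}^T$. The *margin* of a profile $P$ at $u$ is $m_u(P)=\sum_{V\in P}V_u$. *Sequential majority* is the correspondence
$$SM(P)=\{d:\ d_i\,m_{d_{<i}}(P)\ge0\text{ for all }i\}.$$
We call $P$ *decisive* if $SM(P)$ is a singleton. Equivalently, the walk from the root that follows the signs of the margins never meets a tie.

## 3 Noise models with hidden variables

**Definition 1** *A noise model with $h$ hidden values has a* state *$\theta=(d,z)$ for each $d\in\mathcal X$ and $z\in\{1,\dots,h\}$. Each state gives every vote $V$ a probability $\pi(V|\theta)>0$, with $\sum_V\pi(V|\theta)\le1$. The model also has weights $\mu(z|d)>0$ with $\sum_z\mu(z|d)=1$.*

Votes are independent given the state, so $\pi(P|\theta)=\prod_{V\in P}\pi(V|\theta)$. We allow total probability below one because the models of [14] also generate CP-nets that are not legal. All our upper bounds use models that generate only legal votes.

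**Definition 2** *The* joint *and* marginal *estimators of a model are*
$$MLE^{\max}(P)=\arg\max_d\ \max_z\pi(P|d,z),\qquad MLE^{\Sigma}(P)=\arg\max_d\ \sum_z\mu(z|d)\,\pi(P|d,z).$$
*An estimator* represents *$SM$ if it equals $SM$ on every decisive profile.*

For $h=1$, both estimators are the MLE of [14], with no decomposability requirement. Because representation ignores tied profiles, our lower bounds for $SM$ do not depend on tie-breaking.

**Definition 3** *A model is* identifiable *if $\pi(\cdot|d,z)\ne\pi(\cdot|d',z')$ whenever $d\ne d'$.*

## 4 Joint estimators and identifiable models

Our first result applies to arbitrary finite domains and arbitrary local correspondences. All proofs are in the appendix.

**Theorem 1** *If the joint estimator of a model with $h$ hidden values equals a unanimous sequential correspondence on all profiles, then $h\ge2^{2^p-p-1}$.*

The bound is at least 2, so it contains Theorem 6 of [14] for models with positive probabilities. The proof in [14] also uses positivity, when it takes likelihood ratios. The assumption cannot be dropped.

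**Example 1** Consider the unanimous sequential rule that chooses $+1$ at a node only if every voter prefers it. Given $d$, let $V_{d_{<i}}=+1$ with certainty whenever $d_i=+1$. Give each vote that meets these constraints probability $\kappa\prod_{i:d_i=+1}2^{2^{p-i}}$, for a small constant $\kappa$, and give the other votes probability zero. The MLE is the lexicographically greatest alternative of nonzero likelihood, which is the sequential winner.

For sequential majority, the bound of Theorem 1 is exact.

**Theorem 2** *The least $h$ for which a joint estimator represents $SM$ is $2^{2^p-p-1}$. This is also the least $h$ for which the marginal estimator of an identifiable model represents $SM$.*

The rule reads only $p$ margins of a decisive profile. Nevertheless, the model must spend one bit on each of the $2^p-1$ nodes.

## 5 Marginal estimators

Without identifiability, equal terms can cancel when two marginal likelihoods are compared. The following model exploits this. Its hidden value is the issue at which the voters' knowledge runs out.

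**Definition 4** *Let $\varepsilon=1/(p\,4^{p+1})$. In the* horizon model*, $z$ is uniform on $\{1,\dots,p\}$. Given $(d,z)$, the entries of a vote are independent. For $i<z$, the entry at $d_{<i}$ equals $d_i$ with probability $1-\varepsilon$. The entry at $d_{<z}$ equals $d_z$ with probability $2/3$. All other entries are uniform.*

**Theorem 3** *In the horizon model, $MLE^\Sigma(P)\subseteq SM(P)$ for every profile $P$. In particular, its marginal estimator represents $SM$.*

No other use of cancellation saves even one hidden value.

**Theorem 4** *If the marginal estimator of a model with $h$ hidden values represents $SM$, then $h\ge p$.*

## 6 A bounded number of voters

With at most $n$ voters, no hidden variable is needed [14]. The cost appears instead in the sizes of the log-likelihoods. This section concerns joint estimators. We write $s_\theta(P)=\ln\pi(P|\theta)$, and $K=2^ph$ for the number of states.

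**Definition 5** *The* spread *of a model is $B=\max_{V,\theta,\theta'}(s_\theta(V)-s_{\theta'}(V))$. The model represents $SM$* for $n$ voters with gap $\gamma>0$ *if, for every decisive profile $P$ with at most $n$ votes and winner $d$,*
$$\max_z s_{d,z}(P)\ \ge\ \gamma+\max_{d'\ne d,\,z}s_{d',z}(P).$$
*Its* dynamic range *is $B/\gamma$. Let $\rho(p,n,K)$ be the infimum of the dynamic range over such models with at most $K$ states.*

**Theorem 5** *Let $n\ge3$. Suppose that a model with $h=1$ and spread $B$ represents $SM$ for $n$ voters with gap $\gamma$. If $d$ and $d'$ agree on the first $i$ issues, then*
$$|s_d(V)-s_{d'}(V)|\le B\,(48/n)^i\quad\text{for every vote }V.$$
*In particular, $B/\gamma\ge(n/48)^{p-1}$.*

**Corollary 1** *In the setting of Theorem 5, let $d_1=d'_1$. The distributions of $n$ votes given $d$ and given $d'$, conditioned on legality, are at total variation distance at most $24B/\sqrt n$.*

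Thus, if likelihood ratios stay bounded as $n$ grows, the whole electorate becomes unable to distinguish alternatives that agree on the first issue.

Hidden values reduce the range, because a state can settle several issues at once.

**Proposition 1** *Let $1\le b\le p$ and $r=\lceil p/b\rceil$. For every $n$, some model with at most $2^{r(2^b-1)}$ states represents $SM$ for $n$ voters with dynamic range at most $2^{b+1}(2^bn)^{r-1}$.*

Taking $b=1$ gives $(n/48)^{p-1}\le\rho(p,n,2^p)\le4(2n)^{p-1}$ for $n\ge3$. The next theorem limits what any larger model can achieve.

**Theorem 6** *If $b$ is a positive integer with $2^b\ge4b\ln(2K)$, then for every $n$,*
$$\rho(p,n,K)\ \ge\ \frac14\left(\frac{n}{16pb}\right)^{\lfloor(p-1)/b\rfloor}.$$

**Corollary 2**

*(a) For integers $1\le r\le p$, let $K_r$ be the least $K$ such that $\rho(p,n,K)=O(n^{r-1})$ as $n\to\infty$ with $p$ fixed. Then $|\log\log K_r-p/r|\le\log p+4$.*

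*(b) Let $K=2^{2^\ell}$ for an integer $\ell$ with $2\lceil\log p\rceil\le\ell\le p/8$, and let $n\ge4^\ell$. Then $\rho(p,n,K)=n^{\Theta(p/\log\log K)}$, with absolute constants.*

These lower bounds extend beyond binary issues. Suppose that each local rule acts as majority between two values on profiles made of two fixed rankings. Plurality, Borda and all Condorcet-consistent rules do so when the rankings differ by a swap of the top two values. Take a model that is right whenever the sequential winner is unique, and keep only the corresponding binary tree of votes and alternatives. The result represents $SM$. Hence Theorem 4 and the bounds on dynamic range in Theorems 5 and 6 hold for these rules too.

## 7 Conclusion

For models with positive probabilities, we found the exact size of the hidden variable that makes sequential majority an MLE. It has $p$ values if it is summed out and identifiability is given up. It has $2^{2^p-p-1}$ values if it is estimated, or if the model is identifiable. For joint estimators, bounding the electorate trades this size against dynamic range.

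Two questions remain. Our bounds on $\log K_r$ differ by a factor polynomial in $p$, and we do not know whether $\log K_r=\Theta(r2^{p/r})$. We also do not know the exact minima for specific local rules on larger domains.

## References

[1] Hossein Azari Soufiani, David Parkes, and Lirong Xia. A statistical decision-theoretic framework for social choice. In *Proceedings of NIPS-14*, pages 3185–3193, 2014.

[2] Richard Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[3] Craig Boutilier, Ronen Brafman, Carmel Domshlak, Holger Hoos, and David Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21:135–191, 2004.

[4] Marie-Charlotte Brandenburg, Moritz Grillo, and Christoph Hertrich. Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907, 2024.

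[5] Vincent Conitzer, Matthew Rognlie, and Lirong Xia. Preference functions that score rankings and maximum likelihood estimation. In *Proceedings of IJCAI-09*, 2009.

[6] Vincent Conitzer and Tuomas Sandholm. Common voting rules as maximum likelihood estimators. In *Proceedings of UAI-05*, pages 145–152, 2005.

[7] Edith Elkind and Nisarg Shah. Electing the most probable without eliminating the irrational: voting over intransitive domains. In *Proceedings of UAI-14*, 2014.

[8] Krishna Ladha. Condorcet's jury theorem in light of de Finetti's theorem. *Social Choice and Welfare*, 10:69–85, 1993.

[9] Jérôme Lang and Lirong Xia. Sequential composition of voting rules in multi-issue domains. *Mathematical Social Sciences*, 57(3):304–324, 2009.

[10] Peter Bro Miltersen, Noam Nisan, Shmuel Safra, and Avi Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49, 1998.

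[11] Noam Nisan and Avi Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1):211–219, 1993.

[12] Marcus Pivato. Voting rules as statistical estimators. *Social Choice and Welfare*, 40(2):581–630, 2013.

[13] Lirong Xia. Bayesian estimators as voting rules. In *Proceedings of UAI-16*, 2016.

[14] Lirong Xia, Vincent Conitzer, and Jérôme Lang. Aggregating preferences in multi-issue domains by using maximum likelihood estimators. In *Proceedings of AAMAS-10*, 2010. Theorem numbers refer to the version that includes CP-net aggregators and an appendix of proofs.

[15] H. Peyton Young. Condorcet's theory of voting. *American Political Science Review*, 82(4):1231–1244, 1988.

## The appendix: proofs

We first turn likelihoods into affine functions. Let $\nu_0$ be a positive distribution on $\{-1,+1\}^T$. For $y$ in a small ball $\Omega$ around $0\in\mathbb R^T$, define
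$$\nu_y(V)=\nu_0(V)+2^{1-|T|}\sum_{u\in T}y_uV_u. \tag{1}$$
This is a positive distribution, and $\nu_y(V_u=1)=\nu_0(V_u=1)+y_u$. Each state gives an affine function
$$f_\theta(y)=\sum_V\nu_y(V)\ln\pi(V|\theta).$$

Call $y$ *realizable* if $\nu_y$ is rational. In that case, for infinitely many $n$ there is an $n$-vote profile $P_{y,n}$ with frequencies $\nu_y$, and $\pi(P_{y,n}|\theta)=e^{nf_\theta(y)}$.

Call $\nu_0$ *balanced* if it is rational and all its marginals are $1/2$. Then every rational $y\in\Omega$ is realizable, and $m_u(P_{y,n})=2ny_u$.

A point $y$ is *decisive* if the walk from the root that follows its signs never meets a zero. We write $d(y)$ for the leaf it reaches. In a set of affine functions, equal functions count once.

**Lemma 1** *Let $A$ be a finite set of affine functions on $\mathbb R^T$. Suppose that at every non-decisive point of $\Omega$, at least two members of $A$ attain the maximum. Then at least $2^{|T|}$ members of $A$ are each the unique maximum at some decisive point of $\Omega$.*

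**Proof of Lemma 1:** List the nodes as $u_1,\dots,u_N$ in order of nonincreasing length. Let $\partial_jf$ be the coefficient of $y_{u_j}$ in $f$.

Fix $\sigma\in\{-1,+1\}^N$. Let $A_0^\sigma$ consist of the members of $A$ that are maximal at $0$. Let $A_j^\sigma$ consist of the members of $A_{j-1}^\sigma$ that maximize $\sigma_j\partial_jf$. Then $A_N^\sigma$ is a singleton $\{f_\sigma\}$. For small $\delta>0$, the function $f_\sigma$ is the unique maximum at the decisive point with coordinates $y_{u_j}=\sigma_j\delta^j$.

We claim that $\partial_j$ is never constant on $A_{j-1}^\sigma$. Suppose that it is. This set depends only on $\sigma_1,\dots,\sigma_{j-1}$, and the ancestors of $u_j$ come later in the list. We may therefore assume that the signs of $\sigma$ lead to $u_j$. Step $j$ removes no function, so for small $\delta$ the function $f_\sigma$ remains the unique maximum when $y_{u_j}$ is replaced by $0$. The new point is not decisive, a contradiction.

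Hence the two choices of $\sigma_j$ always give disjoint subsets of $A_{j-1}^\sigma$, and $\sigma\mapsto f_\sigma$ is injective. □

**Proof of Theorem 1:** We first find a point at which each local correspondence changes its outcome. For every $i$, fix rankings $R_i^+,R_i^-$ of $D_i$ with different tops. Consider profiles whose rankings do not depend on the prefix. On issue $i$, a fraction $\alpha$ of the voters report $R_i^+$ and the rest report $R_i^-$. On each other issue $l$, all report $R_l^+$.

The local winner set on issue $i$ is the projection of $MLE^{\max}$ to that issue. The log-likelihoods per voter are affine in $\alpha$. This set therefore depends only on $\alpha$, and is constant between finitely many breakpoints.

A state that is maximal for $\alpha$ sufficiently close to $0$ is maximal at $0$. By unanimity, the local winner set is thus $\{top(R_i^-)\}$ near $0$. Likewise, it is $\{top(R_i^+)\}$ near $1$. So there is $\alpha_i\in(0,1)$ such that the set $C_i^-$ just to its left differs from the set $C_i^+$ just to its right. As these sets are nonempty and different, we can choose distinct values $a_i^-\in C_i^-$ and $a_i^+\in C_i^+$.

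Identify $\pm1$ on issue $i$ with $a_i^\pm$. Identify $V\in\{-1,+1\}^T$ with the CP-net that has $R_i^{V_u}$ at each node $u$ of length $i-1$, and $R_i^+$ at all other prefixes of that length.

We choose $\nu_0$ with marginal $\alpha_i$ at the nodes of length $i-1$, in such a way that realizable points are dense in $\Omega$. To do so, take a rational distribution very close to the product distribution with these marginals, and correct its marginals by (1). Shrink $\Omega$ so that $y_u>0$ gives local winner set $C_i^+$ at $u$, and $y_u<0$ gives $C_i^-$.

Let $A=\{f_\theta\}$. Suppose that some $f$ is the unique maximum at a non-decisive point $y\in\Omega$, whose walk stops at a node $u$ of length $i-1$. At every nearby realizable $y'$, the joint estimator returns the same set
$$\{d:\ f_{d,z}=f\text{ for some }z\}.$$
But among the sequential winners extending $u$, the values of issue $i$ form $C_i^+$ if $y'_u>0$, and $C_i^-$ if $y'_u<0$. This is a contradiction, so Lemma 1 applies.

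Each of the $2^{|T|}$ functions it provides is the unique maximum at some realizable decisive point $y$. There $d(y)$ is a winner, so the function equals $f_{d(y),z}$ for some $z$. The binary tree has $2^p$ leaves. Hence $2^ph\ge2^{2^p-1}$. □

**Proof of Theorem 2:** We first prove the upper bounds. Let a state be a vote $G$. Its top alternative is $d$, and $z$ lists its $2^p-1-p$ entries off the path to $d$. Each voter copies each entry of $G$ independently with probability $q=1-1/(2p)$, and flips it otherwise. The weights $\mu$ are uniform. This model is identifiable.

The most likely states are those with $G_um_u(P)\ge0$ for all $u$. Their tops form $SM(P)$, so $MLE^{\max}=SM$.

The marginal likelihood of $d$ is proportional to $\prod_i\Pr(G_{d_{<i}}=d_i\mid P)$, computed under a uniform prior on $G$. A factor is at least $q$ if the margin strictly supports $d_i$, and at most $1-q$ if it strictly opposes $d_i$. On a decisive profile, the product is at least $q^p\ge1/2$ for the winner, and at most $1/4$ for every other alternative. So $MLE^\Sigma$ represents $SM$.

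For the lower bounds, we take $\nu_0$ balanced and $A=\{f_\theta\}$. It suffices to prove the following statement.

(†) If $f$ is the unique maximum at a rational decisive $y\in\Omega$, then $d(y)$ is the only alternative $d$ with $f_{d,z}=f$ for some $z$.

Indeed, every neighborhood of a non-decisive point contains rational decisive points with different leaves. So (†) gives the hypothesis of Lemma 1, and $2^ph\ge|A|\ge2^{2^p-1}$.

For the joint estimator, (†) is immediate. For the marginal estimator, we choose $\nu_0$ more carefully. Let $\theta,\theta'$ belong to different alternatives. By identifiability, their expected log-likelihoods are different affine functions on the simplex of distributions. Every distribution near the uniform one has the form (1) for some $\nu_0$ with marginals $1/2$. Among distributions with these marginals, the choices of $\nu_0$ giving $f_\theta=f_{\theta'}$ therefore lie in a proper affine subspace.

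Choose a balanced $\nu_0$ outside these finitely many subspaces. Each $f\in A$ now belongs to just one alternative. If $f$ is the unique maximum at $y$, that alternative has the largest marginal likelihood on $P_{y,n}$ for large $n$. This proves (†). □

**Proof of Theorem 3:** Let $P$ have $n$ votes. For an alternative $d$, let $a_i$ count the votes with $V_{d_{<i}}=d_i$. The marginal likelihood of $d$ is proportional to $\sum_zL_z(d)$, where
$$L_z(d)=2^{n|T|}\pi(P|d,z)=(2/3)^n2^{a_z}\prod_{l<z}(2-2\varepsilon)^{a_l}(2\varepsilon)^{n-a_l}.$$
Note that $L_z(d)$ depends only on $d_1,\dots,d_z$.

Suppose $d\notin SM(P)$. Choose $i$ with $k=n-a_i>n/2$. Let $d'$ agree with $d$ before issue $i$ and differ from it on issue $i$. The terms with $z<i$ are equal for $d$ and $d'$. Writing $C$ for their common product over $l<i$, we have
$$L_i(d')-L_i(d)=C(2/3)^n(2^k-2^{n-k})\ \ge\ C(2/3)^{2k}2^{k-1}=\tfrac12C(8/9)^k.$$

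For $z>i$, issue $i$ contributes a factor of at most $2^n\varepsilon^k$ to $L_z(d)$. Each later issue contributes at most $2^n$. Hence
$$\sum_{z>i}L_z(d)\le pC\,2^{np}\varepsilon^k\le pC(4^p\varepsilon)^k\le C4^{-k}<\tfrac12C(8/9)^k.$$
So $d'$ is strictly more likely than $d$. □

**Proof of Theorem 4:** A *scheme of height $k$* is defined on the binary tree with $k$ levels of nodes. It consists of a finite set $A$ of affine functions of the node coordinates, and a weight function $w_d:A\to[0,\infty)$ for each leaf $d$. For almost every $y$ near $0$, and every leaf $d'\ne d(y)$, we require:

(∗) The functions $w_{d(y)}$ and $w_{d'}$ are different. Among the members of $A$ on which they differ, the one that is largest at $y$ has greater weight under $w_{d(y)}$.

Our model gives a scheme of height $p$. Take $\nu_0$ balanced, let $A=\{f_\theta\}$, and put $w_d(f)=\sum_{z:f_{d,z}=f}\mu(z|d)$. The marginal likelihood of $d$ on $P_{y,n}$ is $\sum_fw_d(f)e^{nf(y)}$. Letting $n\to\infty$ proves (∗) at every rational $y\in\Omega$ with nonzero coordinates and pairwise distinct values $f(y)$. Condition (∗) is locally constant on points with these two properties, so it holds almost everywhere.

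Each $w_d$ has at most $h$ nonzero values. The theorem therefore follows from the next claim.

**Claim 1** *In a scheme of height $k$, some $w_d$ has at least $k$ nonzero values.*

**Proof of Claim 1:** We use induction on $k$. The case $k=0$ is trivial, so let $k\ge1$. Delete every member of $A$ that has the same weight at all leaves. This preserves (∗) and leaves $A$ nonempty. Let $A_0$ be the set of members that are maximal at $0$.

For a node or leaf $u$, let $E_u$ be the subspace on which all coordinates in $T_u$ vanish. Let $Z_u\subseteq E_u$ be the relatively open cone on which the coordinates at the ancestors of $u$ are nonzero and lead to $u$. We use the following fact.

(‡) If $f$ is the unique maximum of $A_0$ at a point of $Z_u$, then all leaves below $u$ give $f$ the same positive weight.

To see this, scale the point towards $0$ until it lies in the neighborhood where (∗) holds and $f$ is the unique maximum of all of $A$. For each leaf $d$ below $u$, there are open sets arbitrarily close to this point on which $d(y)=d$. By (∗), $w_d(f)=\max_{d'}w_{d'}(f)$. This maximum is positive because $f$ was not deleted.

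Call $u$ *rough* if two distinct members of $A_0$ agree on $E_u$. Their difference is then a nonzero linear form in the coordinates of $T_u$. No leaf is rough. The root is rough, since otherwise $A_0$ would be a singleton, and by (‡) its member would have been deleted.

Choose a non-rough $u$ of minimum length $j$, so that $j\ge1$. There are $2^{j-1}-1$ nodes $v$ of length $j-1$ other than the parent of $u$, and all are rough. Let $S$ be the union of their sets $T_v$.

These sets are disjoint, so the corresponding linear forms are independent. The gradients of the members of $A_0$, restricted to $S$, thus have a convex hull of dimension at least $2^{j-1}-1$. This polytope has at least $2^{j-1}$ vertices.

For each vertex $g$, choose a point supported on $S$ at which the maximal members of $A_0$ are exactly those with restricted gradient $g$. The point lies in the closure of $Z_u$, because $S$ contains neither a node of $T_u$ nor an ancestor of $u$. Since $u$ is not rough, a small generic perturbation into $Z_u$ makes the maximum unique. The maximizing function still has restricted gradient $g$.

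By (‡), we obtain at least $2^{j-1}\ge j$ distinct functions, each having a common positive weight at the leaves below $u$. If $j=k$, we are done.

Otherwise, delete these functions and keep only the leaves below $u$. Fix the coordinates outside $T_u$ at a point of $Z_u$ near $0$. For almost every such point, the remaining functions have distinct restrictions, and by Fubini's theorem (∗) holds almost everywhere near $0$ in the free coordinates. We obtain a scheme of height $k-j$. By induction, some leaf below $u$ gives positive weight to $k-j$ further functions. □

**(End of the proof of Theorem 4.)** □

**Proof of Theorem 5:** Let $t=\lfloor(n-1)/2\rfloor\ge n/4$. For a node $u$, let $\Delta(u)$ be the maximum of $|s_a(V)-s_c(V)|$ over all votes $V$ and all leaves $a,c$ below $u$. At the root this is $B$. We show that passing from a node to a child node multiplies it by at most $12/t$.

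Fix $u$ of length at most $p-2$, and write $\Delta=\Delta(u)$. Let $a$ lie below $(u,+1)$, let $c$ lie below $(u,-1)$, and put $g=s_a-s_c$. Let $W^+$ and $W^-$ be votes with entries $+1$ and $-1$ at $u$, which agree with $a$ and $c$ at all other nodes on their paths.

Let $V$ be any vote, with $V_u=\sigma$. The profiles $t(V+W^{-\sigma})+W^+$ and $t(V+W^{-\sigma})+W^-$ have at most $n$ votes. They are decisive, with winners $a$ and $c$. So $g$ is positive on the first and negative on the second, which gives
$$|g(V)+g(W^{-\sigma})|\le\Delta/t.$$
Now let $V_u=+1$ and $V'_u=-1$. Applying this bound to $V$, $V'$ and $W^+$ yields
$$|g(V)+g(V')|\le3\Delta/t.$$

Let $a'$ be another leaf below $(u,+1)$, and put $g'=s_a-s_{a'}$. Using the last bound for both $(a,c)$ and $(a',c)$, we get $|g'(V)+g'(V')|\le6\Delta/t$.

One-vote profiles show that $g'$ takes both signs on votes with $V_u=+1$. It follows that $|g'(V')|\le6\Delta/t$, and then that $|g'(V)|\le12\Delta/t$. The other child is symmetric. Since $12/t\le48/n$, the first assertion follows by induction.

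Finally, a one-vote profile shows that $\Delta(u)\ge\gamma$ for $u$ of length $p-1$. □

**Proof of Corollary 1:** Put $\eta=48B/n$. Let $X$ be the log-likelihood ratio of $d$ to $d'$ for one vote, after conditioning on legality. By Theorem 5, $X$ ranges over an interval of length at most $2\eta$. Under $d$, Hoeffding's lemma gives
$$0=\ln\mathbb E\,e^{-X}\le-\mathbb EX+\eta^2/2.$$
The Kullback–Leibler divergence for $n$ votes is therefore at most $n\eta^2/2$. By Pinsker's inequality, the total variation distance is at most $\eta\sqrt n/2$. □

**Proof of Proposition 1:** Split the issues into consecutive blocks of sizes $b_1,\dots,b_r\le b$. A state $\theta$ assigns signs to all nodes in the top $b_1$ levels. These signs lead to a subtree, and the state assigns signs to the top $b_2$ levels of that subtree. It continues in this way until it reaches a leaf, which is its alternative. There are $2^{\sum_j(2^{b_j}-1)}$ states, equally many for each alternative.

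Let $I_j(\theta)$ be the set of nodes assigned in block $j$. Put $w_j=(2^bn)^{r-j}$ and
$$\pi(V|\theta)\ \propto\ \exp\Big(\sum_jw_j\sum_{u\in I_j(\theta)}\theta_uV_u\Big).$$
The normalizing constant is the same for all states. Hence
$$B\le2(2^b-1)\sum_jw_j\le2^{b+1}(2^bn)^{r-1}.$$

Let $P$ be decisive, with at most $n$ votes and winner $d$. Let $\theta'$ be a state whose alternative first departs from $d$ in block $j$. Define $\theta$ to agree with $\theta'$ in earlier blocks, and to follow the margins from block $j$ on, breaking ties arbitrarily. Its alternative is $d$.

In block $j$, the state $\theta$ gains at least $2w_j$ over $\theta'$. In later blocks, $\theta$ scores at least $0$, while $\theta'$ scores at most $n(2^b-1)\sum_{l>j}w_l\le w_j$. The gap is thus at least $1$. □

**Proof of Theorem 6:** Fix a model with at most $K$ states, spread $B$ and gap $\gamma$. Let $r=\lfloor(p-1)/b\rfloor$. One-vote profiles give $B\ge\gamma$, so we may assume that $r\ge1$ and $n\ge16p$. Put
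$$t=\lfloor n/(4p)\rfloor-1\ge\frac n{8p},\qquad \beta_j=4B(2b/t)^j,\qquad k_j=2b(t+1)(r-j)+2t+1.$$
It suffices to prove $\gamma\le\beta_r$.

A *unit* is a pair of votes. Its *pattern* is half its vector of margins. Every vector in $\{-1,0,1\}^T$ is the pattern of some unit. The profiles we compare will consist of $k_0$ units, and hence of at most $4p(t+1)\le n$ votes. We extend each $s_\theta$ linearly to differences of profiles. A state is *optimal* at $P$ if it maximizes $s_\theta(P)$.

For each node $u$ of length $jb$, where $0\le j\le r$, we define a distribution $\lambda_u$ on patterns over $T_u$.

- If $j=r$, the constant patterns $+1$ and $-1$ each have probability $1/2$.
- If $j<r$, there are $2b$ *steering patterns* $\pm e_1,\dots,\pm e_b$, each of probability $1/(4b)$. Here $e_l$ is $1$ on the $l$th level of $T_u$ and $0$ elsewhere. With the remaining probability $1/2$, we draw a *product pattern*. It is zero on the top $b$ levels, and is drawn independently from $\lambda_v$ on each of the $2^b$ subtrees $T_v$ below them.

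**Claim 2** *For each $0\le j\le r$, there are a node $u$ of length $jb$, a list $Q$ of $k_0-k_j$ units, a set $\mathcal F$ of units, and a state $\theta^*$ with the following properties. Call a profile* admissible *if it consists of $Q$ and a* free part *of $k_j$ units from $\mathcal F$, with repetitions allowed.*

1. *The margins of $Q$ vanish on $T_u$. At the ancestors of $u$, they are nonzero and lead to $u$.*
2. *Every unit of $\mathcal F$ has zero margins at the ancestors of $u$. The restrictions of their patterns to $T_u$ form a set of $\lambda_u$-measure greater than $1-1/(4b)$.*
3. *If $\theta$ is optimal at an admissible profile whose free part contains at least $t$ copies of $U$, then $(s_\theta-s_{\theta^*})(U'-U)\le\beta_j$ for every $U'\in\mathcal F$.*

**Proof of Claim 2:** For $j=0$, take the root, the empty list, all units, and any state. Property 3 holds because a unit has two votes.

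Suppose that the claim holds for some $j<r$. By property 2, $\mathcal F$ contains units $S_l^\pm$ with patterns $\pm e_l$ on $T_u$. The product patterns occurring in $\mathcal F$ have measure greater than $1/2$ under $\prod_v\lambda_v$. Put
$$Q^0=Q+(t+1)\sum_{l=1}^b(S_l^++S_l^-).$$

Choose one unit $U\in\mathcal F$ for each product pattern that occurs. Color it by a state that is optimal at $Q^0+k_{j+1}U$. Some color class $\mathcal F'$, with color $\theta^{**}$, has product measure greater than $1/(2K)$.

A set is contained in the product of its projections. So the projection of this class to some subtree $T_v$ has $\lambda_v$-measure greater than
$$(2K)^{-1/2^b}\ \ge\ 1-\frac{\ln(2K)}{2^b}\ \ge\ 1-\frac1{4b}.$$
Write $v=(u,\sigma_1,\dots,\sigma_b)$, and put
$$Q'=Q^0+\sum_{l=1}^b\big(S_l^{\sigma_l}-S_l^{-\sigma_l}\big).$$
Then $v$, $Q'$ and $\mathcal F'$ satisfy properties 1 and 2.

To prove property 3, fix $U\in\mathcal F'$. Let $P=Q^0+k_{j+1}U$ and $P'=Q'+k_{j+1}U$. Both are admissible at stage $j$, and both free parts contain at least $t$ copies of every steering unit. Let $\theta$ be optimal at $P'$. Since $\theta^{**}$ is optimal at $P$,
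$$\begin{aligned}
(s_\theta-s_{\theta^{**}})(P')&\le(s_\theta-s_{\theta^{**}})(P'-P)\\
&=\sum_l\Big[(s_\theta-s_{\theta^*})(S_l^{\sigma_l}-S_l^{-\sigma_l})+(s_{\theta^{**}}-s_{\theta^*})(S_l^{-\sigma_l}-S_l^{\sigma_l})\Big]\\
&\le2b\beta_j .
\end{aligned}$$
The last step uses property 3 at stage $j$. As the bound holds for an optimal state at $P'$, it holds for every state.

Each profile admissible at stage $j+1$ is an average of profiles $Q'+k_{j+1}U$ with $U\in\mathcal F'$. Hence, for every state $\theta$, the function $s_\theta-s_{\theta^{**}}$ is at most $2b\beta_j$ on all such profiles.

Now let $\theta$ be optimal at one of them, whose free part contains $t$ copies of $U$. There $s_\theta-s_{\theta^{**}}$ is nonnegative. Replacing these copies by $U'\in\mathcal F'$ keeps the profile admissible. Thus
$$(s_\theta-s_{\theta^{**}})(U'-U)\le2b\beta_j/t=\beta_{j+1},$$
which is property 3 with the state $\theta^{**}$. □

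Apply Claim 2 with $j=r$. By property 2, $\mathcal F$ contains units $U^+$ and $U^-$ with constant patterns $+1$ and $-1$ on $T_u$. The profiles
$$P^\pm=Q+t(U^++U^-)+U^\pm$$
are admissible and decisive, and their winners differ. Let $\theta^\pm$ be optimal at $P^\pm$. Adding the two gap inequalities, and then using property 3 twice, gives
$$2\gamma\le(s_{\theta^+}-s_{\theta^-})(U^+-U^-)\le2\beta_r.$$

**(End of the proof of Theorem 6.)** □

**Proof of Corollary 2:** (a) Proposition 1 with $b=\lceil p/r\rceil$ gives $\log K_r\le r2^{\lceil p/r\rceil}$. Hence $\log\log K_r\le p/r+\log p+1$.

The lower bound is trivial for $r=p$. For $r<p$, take $b=\lfloor(p-1)/r\rfloor\ge p/r-1$. If $2^b\ge4b\ln(2K_r)$, Theorem 6 would give range $\Omega(n^r)$. So $2\log K_r\ge\ln(2K_r)>2^b/(4b)$, and $\log\log K_r\ge p/r-\log p-4$.

(b) The assumptions imply $\ell\ge8$ and $n\ge p^4$. Theorem 6 applies with $b=2\ell$. Its base is at least $\sqrt n/4\ge n^{1/4}$, and its exponent is at least $p/(4\ell)$.

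For the upper bound, apply Proposition 1 with $b=\ell-\lceil\log p\rceil\ge\ell/2$. It uses at most $2^{p2^b}\le K$ states and has range at most $n^{2\lceil p/b\rceil}\le n^{6p/\ell}$. □
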